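# Serial lot sizing with inventory gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies uncapacitated multilevel lot sizing in series when each component has its own inventory gain. If stock is conserved, Zangwill's algorithm solves the problem in polynomial time for any number of levels. It is shown that, with the number of levels part of the input, the problem is NP-hard as soon as the end item alone has a fixed rational gain other than one. The convex hull of solutions then has no polynomial size extended formulation in general. If the gains are part of the input, the problem is NP-hard even when all costs and gains are stationary. The tractable stationary gains are also characterized. Define the depth $k$ as the number of levels at or above the first one whose gain differs from that of the end item. An instance with $L$ levels and $n$ periods can be solved in $O(Ln^4+n^{k+4})$ arithmetic operations. Assuming the exponential time hypothesis, a set of stationary gain vectors admits a polynomial algorithm for arbitrary nonnegative costs and demands if and only if its depths are bounded.

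**Key words:** Lot sizing, multilevel production, inventory gains, deteriorating inventory, generalized networks, computational complexity, extended formulations.

## 1 Introduction

In the serial lot sizing problem, a raw material passes through a line of $L$ production levels to become an end item. The demand for the end item is known in each of $n$ periods, and stock may be held at every level. The aim is to meet the demand at least setup, production and holding cost. Without capacities, the problem can be solved in $O(Ln^4)$ time (Zangwill, 1969). Love (1972) gives a faster algorithm for a class that includes stationary costs with holding costs increasing towards the end item.

Waterer (2006) introduced lot sizing with inventory gains, in which the stock carried out of a period is multiplied by a positive number. For a single item he removes the gains by projecting all quantities to one period. The uncapacitated problem therefore remains polynomial, and his hardness results come from the effect of the projection on capacities. For several levels, the projection leaves time dependent production multipliers, and the complexity of the resulting uncapacitated problem is not addressed.

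This paper asks for which gains the serial problem remains polynomial. The answer depends on the *depth* $k$, the number of levels at or upstream of the first level whose gains differ from those of the end item. Depth zero is the case in which the projection returns the classical problem. The following results are obtained, with all data nonnegative and encoded in binary.

- The problem can be solved in $O(Ln^4+n^{k+4})$ operations (Theorem 1). In particular, it is polynomial if only the raw material deteriorates.
- If only the end item deteriorates or grows, at any fixed rational rate, then the problem with $L$ part of the input and time varying costs is NP-hard (Theorem 2). Its convex hull can have extension complexity $2^{\Omega(L/\log L)}$ with $n=O(L)$ (Theorem 3).
- Assume the exponential time hypothesis (ETH). For *every* fixed vector of stationary gains, the problem with time varying costs requires a running time exponent of $\Omega(\sqrt k)$. The bound is $\Omega(k)$, which is tight, if the gains take boundedly many values (Theorem 4).
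- If $L$ and the gains are part of the input, the problem is NP-hard even when only the demand varies over time and the costs satisfy Love's conditions (Theorem 5).

The source of the difficulty is the following. Upstream decisions determine the unit price of the stock at a given level and period. When gains differ between levels, downstream decisions determine how much of that stock a given set of demands consumes. The cost is the product of these two quantities, whereas with conserved stock the second is fixed.

Earlier hardness results for uncapacitated multilevel problems rely on other features. Arkin, Joneja and Roundy (1989) use product structures that are not serial. Ahmed, He, Li and Nemhauser (2016) and Zhao and Zhang (2020), whose models are the closest to the present one, use demands at intermediate levels. Önal (2016) uses expiry dates and a prescribed consumption order. Single level deterioration is polynomially solvable even when it depends on age (Hsu, 2000). In generalized networks, hardness has been obtained by encoding Product Partition in the gains (see, e.g., Chen et al., 2026). That approach is not available in Theorems 2–4, where the gains are prescribed. The quadratic function produced by the reductions below is a half-product, whose minimization is known to be NP-hard (Badics and Boros, 1998).

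Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 transforms a scalar control problem into a lot sizing problem with prescribed gains, and Section 5 derives the lower bounds from it. Stationary costs are treated in Section 6, and Section 7 concludes.

## 2 Formulation

Let $N=\{1,\dots,n\}$ index the periods and $J=\{1,\dots,L\}$ the components. Component 1 is the end item. A unit of component $j<L$ is made from a unit of component $j+1$; other constant ratios can be removed by a change of units. The demands $d_t$ and the production, setup and holding costs $p^j_t,f^j_t,h^j_t$ are nonnegative rationals. The gains $\mu^j_t$ are positive rationals. With production, setup and stock variables $(\mathbf x,\mathbf y,\mathbf s)$, and with $x^0_t=d_t$, the problem is

$$
\begin{array}{llll}
(1)&\text{minimize}&\displaystyle\sum_{j\in J}\sum_{t\in N}\bigl(p^j_tx^j_t+f^j_ty^j_t+h^j_ts^j_t\bigr)\\
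(2)&\text{subject to}&\mu^j_{t-1}s^j_{t-1}+x^j_t=x^{j-1}_t+s^j_t,&j\in J,\ t\in N\\
(3)&&x^j_t\le\bar x\,y^j_t,&j\in J,\ t\in N\\
(4)&&s^j_0=s^j_n=0,&j\in J\\
(5)&&x^j_t,s^j_t\ge0,\quad y^j_t\in\{0,1\},&j\in J,\ t\in N
\end{array}
$$

where $\bar x$ is large enough not to restrict production. This is the serial case of Waterer's LS-U-{G,NL}, and it will be denoted SLS-G.

Let $m$ be the largest index such that components $1,\dots,m$ have the same gain as one another in each period. The depth is $k=L-m$.

Echelon stocks do not decouple the levels when $k>0$. For two components, let $\hat\rho_t$ be the production multiplier after Waterer's projection, and let $e_t=\hat s^2_t+\hat\rho_t\hat s^1_t$. Then

$$e_{t-1}+(\hat\rho_t-\hat\rho_{t-1})\hat s^1_{t-1}+\hat x^2_t=\hat\rho_t\hat d_t+e_t,$$

and the coefficient of $\hat s^1_{t-1}$ vanishes only if $\mu^1_{t-1}=\mu^2_{t-1}$.

The underlying network has a source and a node $(j,t)$ for each component and period. The production arc of $j$ in period $t$ enters $(j,t)$ from $(j+1,t)$, or from the source if $j=L$. It is *open* if $y^j_t=1$. The inventory arc from $(j,t)$ to $(j,t+1)$ is always open.

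The *price* of a path from the source is the variable cost of delivering one unit along it. The price starts at zero, and production and inventory arcs change it by

$$(6)\qquad \pi\mapsto\pi+p^j_t\qquad\text{and}\qquad\pi\mapsto(\pi+h^j_t)/\mu^j_t$$

respectively. The network is acyclic, so every feasible flow is a sum of path flows ending at demands. As there are no capacities, each demand can use a cheapest open path. The maps (6) are increasing, so one entering arc can be chosen at each reachable node to serve all these paths.

**Proposition 1.** *For any feasible choice of setups, it is optimal to serve each positive demand along an open path of least price. These paths can be chosen to form an arborescence.* □

## 3 A dynamic program

Zangwill's recursion extends to SLS-G if the price is added to the state. Replace the source by a component $L+1$ that has unit gains and zero holding costs and is available at price zero in period 1. Represent the demands by nodes $(0,t)$, with $p^0_t=f^0_t=0$.

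The quantity $F^j_t(a,b,\pi)$ represents the cost of serving periods $a,\dots,b$ from node $(j,t)$ when the price there is $\pi$. It is zero if these periods contain no positive demand. Otherwise, let $F^j_{n+1}=\infty$. Let $F^0_t(a,b,\pi)$ equal $d_t\pi$ if $t$ is the only one of these periods with positive demand, and $\infty$ if not. For $j\ge1$ and $t\le n$, let

$$(7)\quad F^j_t(a,b,\pi)=\min_{a-1\le c\le b}\Bigl\{[c\ge a]f^{j-1}_t+F^{j-1}_t\bigl(a,c,\pi+p^{j-1}_t\bigr)+F^j_{t+1}\bigl(c+1,b,(\pi+h^j_t)/\mu^j_t\bigr)\Bigr\},$$

where $[\cdot]$ is the indicator of a condition.

Any finite expansion of $F^{L+1}_1(1,n,0)$ assigns a path to each positive demand and pays at least once for each setup used. Its value is therefore at least the optimum.

Conversely, consider an optimal arborescence and two of its paths that separate at $(j,t)$. The one that takes the production arc enters level $j-1$ first. The paths do not meet again, so by induction it enters every lower level first, and it ends at the earlier demand. The arborescence is thus an expansion of (7), and $F^{L+1}_1(1,n,0)$ is the optimal value.

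If $j\le m$, all paths from $(j,t)$ to a given demand have the same total gain. Hence

$$F^j_t(a,b,\pi)=F^j_t(a,b,0)+\pi\sum_{\tau=a}^b\frac{d_\tau}{\mu^1_t\cdots\mu^1_{\tau-1}},$$

and only $\pi=0$ needs to be tabulated. If $j>m$, at most $n^{L-j+1}$ paths reach $(j,t)$, and so at most that many prices occur there. For $n\ge2$ this gives $O(Ln^3+n^{k+3})$ states, each evaluated in $O(n)$ operations.

**Theorem 1.** *An instance of SLS-G of depth $k$ can be solved in $O(Ln^4+n^{k+4})$ arithmetic operations on numbers of polynomial length.* □

Standard rounding also applies to (7). For $0<\epsilon\le1$, round each nonzero price up to a power of $1+\epsilon/(2n+2L)$ after every arc. A path has at most $n+L$ arcs, so the value of each expansion increases by a factor of at most $1+\epsilon$. The number of rounded prices is polynomial in $1/\epsilon$ and the input length. The lower bounds below therefore concern exact solution only.

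## 4 A polynomial transformation

From now on the gains are stationary, that is, $\mu^j_t=\mu^j$. Suppose that $k\ge1$, and let

$$g_j=1/\mu^j,\qquad\lambda_i=g_{m+i}/g_{m+i-1},\quad i=1,\dots,k.$$

A *chain problem* for these gains has stages $i=1,\dots,k$. Stage $i$ has a nonempty set $Z_i$ of integer *options* in $[-T,T]$, where $T\ge1$, and rationals $B_i(z),C_i(z),D_i(z)$ of arbitrary sign for $z\in Z_i$. A choice of options $z_i\in Z_i$ determines the states

$$(8)\qquad\delta_0=0,\qquad\delta_i=\lambda_i^{z_i}\delta_{i-1}+B_i(z_i),$$

and the objective is to minimize

$$(9)\qquad\sum_{i=1}^k\bigl(C_i(z_i)\delta_{i-1}+D_i(z_i)\bigr).$$

This section transforms any chain problem into an instance of SLS-G with the given gains.

### 4.1 Normalization

Three assumptions can be made.

First, $Z_i\subseteq\{1,\dots,T\}$. To obtain this, add $T+1$ to every option, multiply $\delta_i$ by $(\lambda_1\cdots\lambda_i)^{T+1}$, rescale $B_i$ and $C_i$ accordingly, and replace $T$ by $2T+1$.

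Second, $C_i(z)\ge0$. If $\theta_k=0$, then $\sum_i(\theta_{i-1}\delta_{i-1}-\theta_i\delta_i)=0$. Adding this sum to (9) and using (8) increases $C_i(z)$ by $\theta_{i-1}-\theta_i\lambda_i^z$ and decreases $D_i(z)$ by $\theta_iB_i(z)$. It suffices to choose large enough integers $\theta_{k-1},\dots,\theta_0$, in this order.

Third, if $\lambda_i=1$, then the numbering of the options is immaterial. They can be renumbered so that $B_i$ is nondecreasing or nonincreasing, whichever is required. In this case extend $B_i$ monotonically to $\{1,\dots,T\}$. If $\lambda_i\ne1$, extend it by zero.

### 4.2 The network

The horizon consists of $k$ windows of $T+1$ periods, in the order $k,k-1,\dots,1$, followed by a last period with $d_n=1$. Within a window the periods are labelled $0,\dots,T$, and $T+1$ labels the next period.

For window $i$, let $j=m+i-1$. If $\lambda_i\ne1$, let $\ell=j$. If $\lambda_i=1$, choose $\ell<j$ with $g_\ell\ne g_j$. This is possible because $\lambda_1\ne1$, so that $j>m$. The following arcs of the window are *permitted*:

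- (a) the inventory arcs of $j+1$ leaving periods $0,\dots,T-1$, and those of $j$ leaving periods $1,\dots,T$;
- (b) the production arc of $j$ in period 0, and those of $1,\dots,j-1$ in all periods;
- (c) the *choice arcs*, which are the production arcs of $j$ in the periods $z\in Z_i$;
- (d) the *penalty arcs*, which are the inventory arcs of $\ell$ leaving periods $0,\dots,T-1$ that are not listed in (a).

The production arc of $L$ in the first period and those of $1,\dots,m-1$ in period $n$ are also permitted. All other arcs are *forbidden*. Only choice arcs have setup costs. Among the permitted arcs, only choice and penalty arcs have unit costs.

Call $(j+1,0)$ the *entry* of window $i$. Every permitted path to a demand in this window or later passes through it. The node $(j,T+1)$ is the entry of the next window, or is $(m,n)$ if $i=1$.

The *standard schedule* for $(z_1,\dots,z_k)$ opens only choice arc $z_i$ in window $i$. From the entry, a demand in period $\tau<z_i$ is served by descending to level $\ell$ in period 0, waiting there, and descending in period $\tau$. This is its only open permitted route from the entry. All later demands are served by waiting at level $j+1$ until period $z_i$ and then at level $j$. Those within the window descend in their own period.

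### 4.3 The demands

Let $q_i$ be the quantity that the standard schedule requires at the entry of window $i$, with $q_0=1$. Writing $z=z_i$, and $d_0,\dots,d_T$ for the demands of the window,

$$(10)\qquad q_i=\lambda_i^zg_j^{T+1}q_{i-1}+S(z),\qquad S(z)=\sum_{\tau=0}^{z-1}g_\ell^\tau d_\tau+\lambda_i^z\sum_{\tau=z}^Tg_j^\tau d_\tau.$$

The demands are chosen for $i=1,\dots,k$ in turn so that

$$(11)\qquad q_i=\bar q_i+\sigma_i\delta_i,$$

where $\bar q_i$ does not depend on the options, $\bar q_0=\sigma_0=1$, and $\sigma_i=g_j^{T+1}\sigma_{i-1}$. Let

$$\beta(z)=\sigma_iB_i(z)-\lambda_i^zg_j^{T+1}\bar q_{i-1}.$$

By (8) and (10), it is enough to make $S(z)-\beta(z)$ constant on $\{1,\dots,T\}$, and to call this constant $\bar q_i$. Set $d_0=0$.

Suppose that $\lambda_i=1$. Then $S(z+1)-S(z)=(g_\ell^z-g_j^z)d_z$. Set $d_T=0$ and

$$d_z=\frac{\beta(z+1)-\beta(z)}{g_\ell^z-g_j^z},\qquad1\le z<T.$$

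The denominators are nonzero and have a common sign. The third assumption of Section 4.1 therefore makes these demands nonnegative.

Suppose that $\lambda_i\ne1$, so that $\ell=j$. With $R_z=\sum_{\tau=z}^Tg_j^\tau d_\tau$, equation (10) gives $S(z)=R_1+(\lambda_i^z-1)R_z$. Set

$$R_z=\frac{\beta(z)+\kappa}{\lambda_i^z-1},\qquad1\le z\le T,$$

where the integer $\kappa$ has the sign of $\lambda_i-1$. The numbers $1/|\lambda_i^z-1|$ are positive and strictly decreasing in $z$. Thus $R_1>\dots>R_T>0$ when $|\kappa|$ is large. With $R_{T+1}=0$, the demands $d_z=(R_z-R_{z+1})/g_j^z$ are positive, and $S(z)-\beta(z)=R_1+\kappa$.

### 4.4 The costs

Give choice arc $z$ of window $i$ the unit cost $p_i(z)=g_j^zC_i(z)/\sigma_i\ge0$. When a standard schedule uses this arc, its flow is

$$g_j^{T+1-z}q_{i-1}+\sum_{\tau=z}^Tg_j^{\tau-z}d_\tau.$$

By (11), this flow costs $C_i(z)\delta_{i-1}+E_i(z)$, where $E_i(z)$ does not depend on the other options. After adding a constant to $D_i$, it may be assumed that $D_i\ge E_i$.

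For $1\le z\le T$, let $P_i(z)$ be the total flow on the penalty arcs of window $i$ when the demands in periods $\tau<z$ are served through period 0. This function is nondecreasing. Give every penalty arc the holding cost $H$, and give choice arc $z$ the setup cost

$$M+H\bigl(P_i(T)-P_i(z)\bigr)+D_i(z)-E_i(z).$$

Here $M>0$ exceeds every value of (9). With $G=\max_j\max\{g_j,1/g_j\}$, the number $H$ satisfies

$$(12)\qquad HG^{-n}>(k+1)M\qquad\text{and}\qquad HG^{-n}>G^n\sum_i\max_zp_i(z).$$

The cost of a standard schedule is $kM+H\sum_iP_i(T)$ plus the value of (9). This is less than

$$\Theta=(k+1)M+H\sum_iP_i(T).$$

Finally, give each forbidden arc the unit cost $G^n\Theta/d_{\min}$, where $d_{\min}$ is the least positive demand.

It remains to exclude the other schedules. Fix any set of open choice arcs, open all other arcs at no cost, and route the demands as in Proposition 1. If some path uses a forbidden arc, the cost is at least $\Theta$. Suppose that none does.

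Charge to each window the holding costs on its penalty arcs, together with the terms containing $H$ in its setup costs. If its earliest open choice arc is $z$, the demands before $z$ are served through period 0. The charge is then at least

$$HP_i(z)+H\bigl(P_i(T)-P_i(z)\bigr)=HP_i(T).$$

If no choice arc of the window is open, all its demands are served through period 0. The path to $d_n$ must also use one of its penalty arcs, with a flow of at least $G^{-n}$. The charge is then at least $HP_i(T)+HG^{-n}$, and by (12) the total cost is at least $\Theta$.

If every window has an open choice arc and some window has two, the terms $M$ contribute at least $(k+1)M$. The total cost is again at least $\Theta$.

In the remaining case each window has exactly one open choice arc. By the second inequality in (12), any permitted path without penalty arcs is cheaper than any path with one. There is exactly one open permitted path without penalty arcs to each entry, to $d_n$, and to each demand in a period $\tau\ge z_i$. It is the standard path. The other demands have a unique route from their entry, so the schedule is standard.

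All constants above can be computed from explicit bounds. In the recursive choices of $\theta_i$, $\kappa$ and $\bar q_i$, each stage adds only polynomially many bits. This proves the following.

**Proposition 2.** *Given stationary gains of depth $k\ge1$ and a chain problem for them, an instance of SLS-G with these gains and $O(kT)$ periods can be constructed in time polynomial in $T$ and the length of the data. The two optimal values differ by a known constant. The restrictions of the optimal setup vectors to the choice arcs are exactly the incidence vectors of the optimal chain solutions.* □

## 5 Implications of the transformation

Suppose that one integer $a_i$ is to be chosen from each of $r$ lists so that the sum is $K$. The reductions use the half-product identity

$$(13)\qquad\sum_{i=1}^r\Bigl(2a_i\sum_{e<i}a_e+a_i^2-2Ka_i\Bigr)=\Bigl(\sum_{i=1}^ra_i-K\Bigr)^2-K^2.$$

A stage is *idle* if its only option is $z=0$, with $B=C=D=0$. Such a stage changes neither the state nor the cost.

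### 5.1 Lot sizing with a gain on the end item only

Let $\mu^1=\mu\ne1$ and $\mu^2=\dots=\mu^L=1$, where $L=r+2$. Then $k=r+1$ and $\lambda_2=\dots=\lambda_k=1$.

Given an instance of Subset Sum with $r$ items and target $K$, make stage 1 idle and assign one item to each other stage. That stage has two options, for which $a$ is zero and the size of the item respectively. Their data are

$$B=a,\qquad C=2a,\qquad D=a^2-2Ka.$$

The state is the sum of the items chosen so far. By (13), the optimal value is $-K^2$ if and only if some subset sums to $K$. Proposition 2 applies with $T=1$.

**Theorem 2.** *Fix a positive rational $\mu\ne1$. With $L$ part of the input, SLS-G is NP-hard when the end item has gain $\mu$ in every period and all other components are conserved.* □

The extension complexity of a polytope is the least number of inequalities in a linear extended formulation of it. It does not increase on taking faces or projections. With conserved stock, Zangwill's recursion gives a formulation of polynomial size by the method of Martin, Rardin and Campbell (1990).

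Göös, Jain and Watson (2018) give graphs of bounded degree on $V$ nodes whose stable set polytopes have extension complexity $2^{\Omega(V/\log V)}$. This bound can be transferred by aggregating equations, as Pokutta and Van Vyve (2013) did for knapsack polytopes.

Describe the stable sets by one equation $\xi_u+\xi_w+\xi_{uw}=1$ for each edge $uw$, with all variables binary. Multiply the equations by distinct powers of four and add them. There are no carries, so the result is a feasible Subset Sum instance with the same solutions and $\Theta(V)$ items.

By Proposition 2, the optimal face of the corresponding lot sizing polytope projects onto the convex hull of these solutions. It therefore projects onto the stable set polytope.

**Theorem 3.** *For each $\mu$ as in Theorem 2, there is an infinite family of instances with those gains and $n=O(L)$ for which the convex hull of (2)–(5) has extension complexity $2^{\Omega(L/\log L)}$.* □

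### 5.2 Lot sizing with arbitrary stationary gains

In general no $\lambda_i$ need equal one, and then every choice rescales the state. The remedy is to tie several stages together so that their effects almost cancel.

**Tying stages.** Ignore the idle stages, and suppose that the options of each other stage carry the labels $1,\dots,\nu$. To tie stage $i$ to its successor, let $u$ and $u'$ be their labels, and let $\delta$ be the state computed by stage $i$.

Stage $i$ now passes on $\delta+W_iu$. Its successor subtracts $W_iu'$ from the state it receives before applying its own transition and cost. The two stages are also charged

$$\Lambda\bigl(W_iu^2+2u\delta\bigr)\qquad\text{and}\qquad\Lambda\bigl(W_iu'^2-2u'(\delta+W_iu)\bigr)$$

respectively. For a fixed option of a stage, its new transition and cost are affine in the state it receives, and the slope of the transition is unchanged. The result is therefore a chain problem for the same gains.

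The two charges sum to

$$(14)\qquad\Lambda\bigl(W_i(u-u')^2+2(u-u')\delta\bigr).$$

Choose the integers $W_i$ in increasing order of $i$ so that $W_i\ge2|\delta|+1$ for every choice of labels. This is possible because $\delta$ depends only on the earlier $W$'s. Then (14) is zero if $u=u'$, and is at least $\Lambda$ otherwise.

Take $\Lambda$ greater than twice a bound on the absolute value of the rest of the objective. Every optimal solution then gives tied stages equal labels, and such solutions keep their original cost. All these numbers have polynomial length.

**Blocks.** Consider $r$ lists $a_b(1),\dots,a_b(\nu)$ of integers in $[0,A]$, where $A\ge1$, and $r$ disjoint blocks of consecutive stages. Suppose that each block $b$ has a nonzero integer vector $w$, indexed by its stages, such that

$$(15)\qquad\alpha_b=\prod_i\lambda_i^{w_i}\qquad\text{satisfies}\qquad|\ln\alpha_b|\le\eta=\frac1{9r^3\nu A^2}.$$

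Make a stage idle if it lies in no block or has $w_i=0$. Give each other stage the options $w_iu$ with labels $u=1,\dots,\nu$, and tie these stages within each block. The first of them in block $b$ has $C=2a_b(u)$ and $D=a_b(u)^2-2Ka_b(u)$. The last has $B=a_b(u)$. All other data are zero before tying.

With label $u$, block $b$ maps $\delta$ to $\alpha_b^u\delta+a_b(u)$. Each state between blocks thus differs from the corresponding partial sum by at most $rA(e^{r\nu\eta}-1)\le2r^2\nu A\eta$. The cost differs from (13) by at most $4r^3\nu A^2\eta<1/2$. Hence the optimal value is less than $-K^2+1/2$ if and only if some selection sums to $K$.

**Finding the vectors.** Now fix the gains, and let $v$ be the number of distinct values among them. Constants hidden by $O(\cdot)$ may depend on the gains. Let $r\ge2$ and $A=\nu^{2r}$.

Suppose that $r=\lfloor k/v\rfloor$, and use blocks of $v$ stages. A block involves $v+1$ components, two of which have the same gain. Let $w$ be the incidence vector of the stages between these two. The product in (15) telescopes to one.

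Suppose instead that $r=\lfloor\sqrt k\rfloor$, and use blocks of $r$ stages. Let $Q=\nu^{12r}$, and compute integers $c_i$ with $|c_i-Q\ln\lambda_i|\le1$. The lattice

$$\Bigl\{\Bigl(w,\sum_ic_iw_i\Bigr):w\in\mathbb Z^r\Bigr\}$$

has determinant $(1+\sum_ic_i^2)^{1/2}=O(Q)$. In an integer lattice of rank $r$ and determinant $\Delta$, the algorithm of Lenstra, Lenstra and Lovász (1982) finds, in polynomial time, a nonzero vector of length at most $2^{(r-1)/4}\Delta^{1/r}$. Here it gives $w\ne0$ with $\|w\|=O(\nu^{12})$ and

$$|\ln\alpha_b|\le\frac{|\sum_ic_iw_i|+\sum_i|w_i|}{Q}=O(Q^{1/r-1})=O(\nu^{-6r}).$$

Since $\eta=\nu^{-4r-1}/(9r^3)$, condition (15) holds for all large $\nu$.

In both cases $T=O(\nu^{13})$. By Proposition 2, the list problem reduces to SLS-G with the fixed gains in time $O(\nu^c)$, where $c$ is an absolute constant.

**The lower bound.** ETH states that 3-SAT requires time exponential in the number of variables. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it then requires time exponential in the number of variables plus clauses. The textbook reduction to Subset Sum gives a constant $\gamma_0>0$ such that Subset Sum with $n_0$ items of total size at most $4^{n_0}$ cannot be solved in time $O(2^{\gamma_0n_0})$.

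The last step is the usual splitting argument (compare Pătraşcu and Williams, 2010). Pad with zeros so that $r$ divides $n_0$, split the items into $r$ equal groups, and list the subset sums of each group. Then $\nu=2^{n_0/r}$, and all entries are at most $\nu^{2r}$.

An algorithm for SLS-G with running time exponent $\omega\ge1$ now solves Subset Sum in time $O(2^{c\omega n_0/r})$. Therefore $\omega\ge\gamma_0r/c$. Decreasing the constant accounts for the rounding in $r$ and for the cases $r<2$.

**Theorem 4.** *Assume ETH. There is a constant $\gamma>0$ with the following property. Fix any stationary rational gains with depth $k$ and $v$ distinct values. If an algorithm solves every instance $I$ of SLS-G with these gains in time $O(|I|^\omega)$, where $|I|$ is the input length and $\omega\ge1$, then*

$$\omega\ge\gamma\max\{\sqrt k,\ k/v\}.\qquad\square$$

Combining this with Theorem 1 gives the characterization.

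**Corollary 1.** *Assume ETH, and let $\Gamma$ be any set of stationary rational gain vectors, of any lengths. The instances of SLS-G with gains in $\Gamma$ can be solved in polynomial time if and only if the depths of the vectors in $\Gamma$ are bounded.* □

## 6 Lot sizing with stationary costs

The transformation of Section 4 uses time varying costs to control the setups. When the gains may be chosen, rapidly decreasing demand can do this instead.

Let $a_1,\dots,a_r$ be positive integers with sum $A$, and let $K$ be an integer target with $1\le K\le A$. Take $L=r+1$ and $n=2r$. Call component $L-i$ *tier* $i$, so that tier 0 is the raw material and tier $r$ is the end item. Let

$$W=8n^3A^3,\qquad R_t=W^{n+1-t}\ \ (t\in N),\qquad R_{n+1}=0,\qquad d_t=R_t-R_{t+1},$$

$$c_i=\sum_{e=1}^ia_e,\qquad\varepsilon_i=\sum_{e=1}^i\frac{a_e}{R_{2e}}\le\frac AW.$$

Tier $i$ has gain $1/(1+\varepsilon_i)$, holding cost $c_i/(1+\varepsilon_i)$, and no unit production cost. One period in stock at tier $i$ thus maps a price $\pi$ to $(1+\varepsilon_i)\pi+c_i$. The gains decrease with $i$. Since $\varepsilon_i<1/A$, the holding costs increase with $i$.

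Tier 0 has no setup cost. The setup cost $f_i$ of tier $i\ge1$ is chosen below. Let $Y_i$ be the set of periods in which tier $i$ is set up. Call the setups *regular* if

$$Y_i=\{1,\dots,2i-\xi_i\},\qquad\xi_i\in\{0,1\},\qquad i=1,\dots,r.$$

Consider regular setups first. Let $\iota(t)$ be the number of tiers $i\ge1$ with $\max Y_i<t$. Then $\iota(2i)=i-1+\xi_i$ and $\iota(2i+1)=i$. A path to a demand can move from period $t-1$ to period $t$ only at a tier $i\ge\iota(t)$. The path that always uses tier $\iota(t)$ is open, and so it is the cheapest.

The prices of the end item therefore satisfy $\pi_1=0$ and $\pi_t=(1+\varepsilon_{\iota(t)})\pi_{t-1}+c_{\iota(t)}$. Summation by parts gives the variable cost

$$\sum_td_t\pi_t=\sum_{t\ge2}R_tc_{\iota(t)}+\sum_{t\ge2}R_t\varepsilon_{\iota(t)}\pi_{t-1}.$$

As $2\iota(t)\le t$, one has $R_t\varepsilon_{\iota(t)}\le A$. Also $\pi_t\le nA(1+A/W)^n\le2nA$, so $\pi_t$ exceeds $\sum_{\tau\le t}c_{\iota(\tau)}$ by at most $2n^2A^2/W$. The variable cost is consequently $V_1+V_2+\zeta$, where

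$$V_1=\sum_tR_tc_{\iota(t)},\qquad V_2=\sum_{\tau<t}c_{\iota(\tau)}R_t\varepsilon_{\iota(t)}\le\frac{n^2A^2}2,\qquad0\le\zeta\le\frac{2n^3A^3}W=\frac14.$$

Only the factors belonging to even periods depend on $\xi$, and

$$c_{\iota(2i)}=c_{i-1}+a_i\xi_i,\qquad R_{2i}\varepsilon_{\iota(2i)}=R_{2i}\varepsilon_{i-1}+a_i\xi_i.$$

Expanding the products gives explicit numbers $b_i\in[0,nA^2]$ such that

$$V_1+V_2=\text{constant}+\sum_i(a_iR_{2i}+b_i)\xi_i+\sum_{e<i}a_ea_i\xi_e\xi_i.$$

Set $f_i=a_iR_{2i}+b_i+Ka_i-a_i^2/2$, which is positive. The setups cost $\sum_if_i(2i-\xi_i)$, so the total cost is

$$(16)\qquad\text{constant}+\frac12\Bigl(\sum_ia_i\xi_i-K\Bigr)^2+\zeta,$$

with a constant that can be computed in polynomial time. The least value of (16) exceeds this constant by at most $1/4$ if some subset sums to $K$, and by at least $1/2$ otherwise.

Now consider arbitrary feasible setups. Since $d_1>0$, every $Y_i$ contains period 1. For a set $Y$ containing 1, let

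$$\operatorname{age}(Y,t)=t-\max\{\tau\in Y:\tau\le t\},\qquad\Phi_i(Y)=R_{2i}|Y|+\sum_td_t\operatorname{age}(Y,t).$$

A path to demand $t$ spends at least $\operatorname{age}(Y_i,t)$ periods in tiers $i,\dots,r$. Its price is therefore at least $\sum_ia_i\operatorname{age}(Y_i,t)$. Moreover $|f_i-a_iR_{2i}|\le2nA^2$, and tiers $1,\dots,r$ have at most $n^2/2$ setups. Every schedule thus costs at least

$$(17)\qquad\sum_ia_i\Phi_i(Y_i)-n^3A^2.$$

Both regular choices of $Y_i$ give the same value of $\Phi_i$, namely

$$\Phi_i^*=2iR_{2i}+\sum_{t>2i}R_t\le(2i+\tfrac14)R_{2i}.$$

For regular setups $V_1=\sum_ia_i\sum_td_t\operatorname{age}(Y_i,t)$. The bounds on $V_2$, $\zeta$ and $f_i$ then show that their total cost is at most $\sum_ia_i\Phi_i^*+2n^3A^2$.

Any other set $Y$ has $\Phi_i(Y)\ge(2i+\frac34)R_{2i}$. If it omits a period $t\le2i-1$, then $\Phi_i(Y)\ge d_t\ge(W-1)R_{2i}$. Otherwise it contains $1,\dots,2i-1$ and a period after $2i$. It then either contains $2i$ as well, or pays $d_{2i}\ge\frac34R_{2i}$ for omitting it.

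Hence $\Phi_i(Y)\ge\Phi_i^*+W/2$. By (17), setups that are not regular cost at least $\sum_ia_i\Phi_i^*+3n^3A^2$. Optimal setups are therefore regular, and (16) decides Subset Sum. All the data have polynomial length.

**Theorem 5.** *With $L$ and the gains part of the input, SLS-G is NP-hard when all costs and gains are stationary. This holds even if all demands are positive, there are no unit production costs, the holding costs increase towards the end item, and the gains are at most one and decrease towards the end item.* □

## 7 Concluding remarks

Inventory gains make uncapacitated serial lot sizing NP-hard, although they can be scaled away for a single item. Their position in the line matters. A deteriorating raw material gives depth one and a polynomial problem, whereas an end item deteriorating at any fixed rate gives an NP-hard problem. Under ETH, bounded depth is the only restriction on stationary gains that makes the problem polynomial for all nonnegative costs and demands.

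Two questions are not settled. When the gains take many distinct values, the best running time exponent is only shown to lie between $\Omega(\sqrt k)$ and $k+O(1)$. In addition, Theorem 2 fixes the gains and lets the costs vary over time, while Theorem 5 has stationary costs and chooses the gains. The complexity with stationary costs and a single fixed gain on the end item remains open.
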